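# The Dynamics of Relaxation Labeling without Symmetry: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which asymmetric compatibilities guarantee that the Rosenfeld–Hummel–Zucker algorithm approaches consistency, allowing its step to be shortened. A *compatibility model* is a stock of interactions on a common finite label set. A *scene* is any finite network built from them, with arbitrary positive biases on the labels of each object. Every model falls into one of three explicitly described types. In the first, every interior orbit on every scene approaches the consistent labelings, once a large enough scene-dependent constant is added to the supports. In the second, an unambiguous consistent labeling always exists, but on some scene there are interior orbits that fail to approach consistency, whatever constant is added. In the third, there is a scene on which almost every orbit fails. We also characterize the models that admit a Liapunov function on every scene, after the addition of a constant. The results hold for interactions of any order. They imply that exactly three conditions on the interactions guarantee a pure Nash equilibrium in all the resulting network games.

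**Keywords:** relaxation labeling processes, asymmetric compatibilities, consistency, Liapunov functions, polymatrix games

## 1. Introduction

The nonlinear relaxation algorithm of Rosenfeld, Hummel and Zucker [1] was proposed in 1976 as a heuristic for labeling objects in context. Hummel and Zucker [2] later made precise what it ought to compute, and Pelillo [3] explained why it does so when the compatibilities are symmetric: by the Baum–Eagon inequality [4], every iteration then increases a measure of consistency.

Pelillo also stressed that symmetry is an unwelcome hypothesis, particularly in a model of biological computation. For arbitrary compatibilities he showed that limits of interior orbits are consistent and, extending [5], that strictly consistent labelings are asymptotically stable. On this basis he contrasted relaxation labeling with neural networks, which may cycle when their connections are asymmetric. These results do not say that an orbit has a limit, however, and two objects with opposed preferences show that it need not. The question is therefore *which* asymmetries are harmless. Since a designer fixes the compatibilities once and then applies them to many scenes, we ask this question of the compatibility model as a whole.

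Much of the relevant work belongs to game theory, because consistent labelings are the Nash equilibria of a polymatrix game [6]. Three classical conditions guarantee a pure equilibrium: a potential [7], strategic complementarity [8], and reciprocal interaction through scalar aggregates [9–11]. Multiplicative dynamics have been studied extensively in the presence of a potential [12–14], where convergence can be exponentially slow [15]. On the negative side, mixed equilibria lack asymptotic stability under related dynamics [16], and directed coordination games may have no pure equilibrium [17].

Conditions that are both necessary and sufficient for pure equilibria to exist are known for weighted congestion games [18], cost sharing games [19] and resource graph games [20]. These are the closest precedents of our work, but each concerns payoffs of a special form. Our formulation, with fixed interactions and free unary terms, is borrowed from the theory of conservative valued constraint satisfaction [21], as is the idea of a graph on pairs of labels. In that theory there is a single objective function, so the question of asymmetry does not arise.

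The contribution of this paper is a classification of all compatibility models on a common label set (Theorems 3.1, 3.2 and 7.1). Quantifying over all scenes and biases, and allowing a constant to be added to the supports, we prove the following.

- A strict Liapunov function exists exactly for the *potential* models.
- All interior orbits approach consistency exactly for the potential and the *aggregative* models.
- An unambiguous consistent labeling exists exactly for the potential, the aggregative and the *unfrustrated* models. The last condition is a form of strategic complementarity.

For every other model, some scene defeats the algorithm from almost every starting point. The sufficiency of a potential is standard, and the existence statements are versions of the classical ones. The necessity statements and the convergence theorem for aggregative models are, to our knowledge, new.

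Section 2 fixes the setting and Section 3 states the classification. Section 4 treats potential and aggregative models. Section 5 contains the structure theory, from which Section 6 derives the negative results. Section 7 deals with higher-order compatibilities, and Section 8 concludes.

## 2. Relaxation Labeling over a Compatibility Model

Let $\Lambda=\{1,\dots,m\}$, $m\ge2$. A *relation* is a pair $(F,G)$ of nonnegative $m\times m$ matrices, one for each direction of an interaction. It is symmetric if $G=F^T$. A *compatibility model* is a set $\Gamma$ of relations. We assume without loss of generality that $(G,F)\in\Gamma$ whenever $(F,G)\in\Gamma$.

A *scene* over $\Gamma$ consists of a simple graph on objects $1,\dots,n$, a relation $(r_{ij},r_{ji})\in\Gamma$ for each edge $\{i,j\}$, and a *bias* $\beta_i(\lambda)>0$ for each object and label. We put $r_{ij}=0$ for nonadjacent objects. Let $\mathbb K$ be the set of labelings $p=(p_1,\dots,p_n)$, where each $p_i$ is a probability vector on $\Lambda$. The support of label $\lambda$ at object $i$ is

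$$q_i(\lambda)=\beta_i(\lambda)+\sum_{j\neq i}\sum_\mu r_{ij}(\lambda,\mu)p_j(\mu).$$

This is the support function of [3] with $r_{ii}(\lambda,\mu)=\beta_i(\lambda)$.

A labeling is *consistent* if $p_i(\lambda)>0$ only when $\lambda$ maximizes $q_i$. It is *unambiguous* if it is a vertex of $\mathbb K$, and *strictly ambiguous* if all its entries are positive. A consistent labeling is *strictly consistent* if each $q_i$ has a unique maximizer.

As observed in [3], adding a constant to all coefficients does not affect consistency. We make this freedom explicit. For a *shift* $K\ge0$, the relaxation operator is

$$(\mathcal T_Kp)_i(\lambda)=\frac{p_i(\lambda)\,(K+q_i(\lambda))}{Z_i},\qquad Z_i=K+p_i\cdot q_i .$$

Consistent labelings are fixed points, and strictly consistent ones are local attractors [3, Theorem 6.4]. We say that an orbit $p^{(t)}=\mathcal T_K^tp^{(0)}$ *settles* if all its limit points are consistent. The next lemma is a slight extension of [3, Theorem 6.3].

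**Lemma 2.1.** *If all the differences $q_i(\lambda)-q_i(\mu)$ converge along a strictly ambiguous orbit, then the orbit settles.*

**Proof:** Suppose that $q_i(\lambda)-q_i(\mu)$ has a negative limit. Supports are bounded, so $p_i(\lambda)/p_i(\mu)$ is eventually multiplied at each step by at most a fixed factor less than one. Hence $p_i(\lambda)\to0$. At a limit point the differences equal their limits, so only labels of maximal support carry weight. □

## 3. Three Types of Models

A *move* is an ordered pair $x=(\lambda,\lambda')$ of distinct labels, and $\bar x=(\lambda',\lambda)$ is its reverse. For a function $f$ on $\Lambda$, write $f[x]=f(\lambda')-f(\lambda)$. We call $q_i[x]$ the *incentive* for object $i$ to make the move $x$. For a matrix $F$ and a second move $y=(\mu,\mu')$, put

$$F[x,y]=F(\lambda',\mu')-F(\lambda',\mu)-F(\lambda,\mu')+F(\lambda,\mu).$$

This is the amount by which a neighbor's move $y$ raises the incentive for $x$. We write $F[\lambda,y]$ and $F[x,\mu]$ when the difference is taken in one argument only.

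The model $\Gamma$ is *potential* if

$$F[x,y]=G[y,x]$$

for all $(F,G)\in\Gamma$ and all moves $x,y$. Symmetric models are potential.

The model is *aggregative* if there are functions $\rho,\sigma:\Lambda\to\mathbb R$ with $\rho[x]\sigma[x]\ge0$ for all $x$, and for each $(F,G)\in\Gamma$ a real number $\kappa$, such that

$$F[x,y]=G[x,y]=\kappa\,\rho[x]\,\sigma[y]\qquad\text{for all }x,y.$$

Here a label emits a scalar signal $\sigma$ and responds to signals with sensitivity $\rho$.

The *move graph* of $\Gamma$ has an arc $y\to x$ whenever $F[x,y]>0$ for some $(F,G)\in\Gamma$. Note that $y\to x$ if and only if $\bar y\to\bar x$. The model is *frustrated* if a directed path leads from some move to its reverse. For example, a model is unfrustrated if all its matrices are supermodular for one ordering of the labels, since arcs from upward moves then lead only to upward moves.

We say that $\Gamma$ is of **type I** if it is potential or aggregative. Any other model is of **type II** if it is unfrustrated and of **type III** if it is frustrated.

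**Theorem 3.1.** *Let $\Gamma$ be a compatibility model.*

*(I) If $\Gamma$ is of type I, every scene has an unambiguous consistent labeling. For every scene there is a $K_0$ such that, for $K\ge K_0$, every strictly ambiguous orbit of $\mathcal T_K$ settles. The orbit converges to a single consistent labeling if $\Gamma$ is potential, or aggregative with $\sigma$ one-to-one.*

*(II) If $\Gamma$ is of type II, every scene has an unambiguous consistent labeling. However, there is a scene on which, for every $K\ge0$, the strictly ambiguous labelings whose orbits do not settle form a set of Hausdorff dimension at least $\dim\mathbb K-1$.*

*(III) If $\Gamma$ is of type III, there is a scene with exactly one consistent labeling, which is not unambiguous. On this scene, for every $K\ge0$, the labelings whose orbits settle form a set of measure zero.*

*The scenes in (II) and (III) keep these properties under small perturbations of the biases.*

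Outside finitely many hyperplanes in the space of biases, no vertex of $\mathbb K$ has tied supports. Thus for types I and II a point attractor exists for almost all biases.

A *strict Liapunov function* for $\mathcal T_K$ is a continuous $\mathcal L:\mathbb K\to\mathbb R$ with $\mathcal L(\mathcal T_Kp)<\mathcal L(p)$ whenever $\mathcal T_Kp\ne p$.

**Theorem 3.2.** *If $\Gamma$ is potential, then on every scene $\mathcal T_K$ has a strict Liapunov function for all large $K$. Otherwise there is a scene on which $\mathcal T_K$ has no strict Liapunov function for any $K\ge0$.*

The positivity assumptions are immaterial to equilibria, so Theorem 3.1 has the following consequence.

**Corollary 3.3.** *Let $\Gamma$ be a set of $m\times m$ bimatrix games. All network games built from $\Gamma$, with arbitrary additional payoffs depending on a player's own action, have a pure Nash equilibrium if and only if $\Gamma$ is potential, aggregative or unfrustrated.*

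The type of a finite rational model can be found in polynomial time. Frustration is a reachability question. To test for an aggregative model, note that if $F[x,y]\neq0$, then $F[\cdot,y]$ and $F[x,\cdot]$ determine $\rho$ and $\sigma$ up to affine transformations.

We give two examples. The first is label smoothing with slightly unequal weights, $(F,G)=((1+\varepsilon)I,I)$. For every $\varepsilon>0$ this model is of type II when $m=2$. It is of type III when $m\ge3$, because $(1,2)\to(1,3)\to(2,3)\to(2,1)$.

The second uses conditional probabilities, $F(\lambda,\mu)=G(\lambda,\mu)=\Pr(\lambda\mid\mu)$, derived from a symmetric joint law. For $m=2$ the model is potential. For $m=3$, take the joint law $f(\lambda)f(\mu)+\varepsilon v(\lambda)v(\mu)$ with $f=(1,3,2)/6$ and small $\varepsilon>0$, so that $F[x,y]=\varepsilon\,v[x]\,(v/f)[y]$. The choice $v=(1,0,-1)$ gives an aggregative model that is not potential. The choice $v=(1,2,-3)$ gives $F[x,y]=15\varepsilon$ and $G[y,x]=-8\varepsilon$ for $x=(1,2)$ and $y=(3,1)$, and hence a model of type III.

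## 4. Potential and Aggregative Models Lead to Consistency

We begin with a scene over an aggregative model. A matrix whose double differences vanish is the sum of a function of the row and a function of the column. Up to a term independent of $\lambda$, we therefore have

$$q_i(\lambda)=c_i(\lambda)+\rho(\lambda)h_i,\qquad h_i=\frac{\partial\Psi}{\partial s_i}(s),\qquad s_j=\sigma\cdot p_j, \tag{1}$$

where the $c_i(\lambda)$ are constants and $\Psi(s)=\sum_{\{i,j\}}\kappa_{ij}s_is_j$. We shall use only that $\Psi$ is a polynomial which is affine in each variable.

Fix an object $i$ and consider the lines $\ell_\lambda(h)=c_i(\lambda)+\rho(\lambda)h$, $h\in\mathbb R$. A label is *optimal at $h$* if its line is highest there. Labels with the same line are *twins*. The next lemma is the conjugacy construction that underlies best-reply potentials [9–11].

**Lemma 4.1.** *Let $\tau:\Lambda\to\mathbb R$ take equal values on twins and satisfy $\rho[x]\tau[x]\ge0$ for all $x$. There are functions $\psi:\Lambda\to\mathbb R$ and $\Theta:\mathbb R\to\mathbb R$ such that, for every label $\lambda$ that is optimal somewhere and every $h$,*

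$$\psi(\lambda)+\tau(\lambda)h\le\Theta(h).$$

*Equality holds if $\lambda$ is optimal at $h$. Conversely, if equality holds, some label optimal at $h$ has the same value of $\tau$ as $\lambda$.*

**Proof:** Let $\lambda$ be optimal at $h$, and let $\lambda_-$ and $\lambda_+$ be optimal immediately to the left and right of $h$. Then $\rho(\lambda_-)\le\rho(\lambda)\le\rho(\lambda_+)$, with equality only between twins. Hence $\tau(\lambda_-)\le\tau(\lambda)\le\tau(\lambda_+)$.

The value of $\tau$ at the optimal label is thus a nondecreasing step function of $h$. Let $\Theta$ be a primitive of it. Then $\Theta$ is convex, and $\tau(\lambda)$ is a subgradient of $\Theta$ wherever $\lambda$ is optimal. Put $\psi(\lambda)=\min_h(\Theta(h)-\tau(\lambda)h)$ if $\lambda$ is optimal somewhere, and $\psi(\lambda)=0$ otherwise. This gives the inequality and the first assertion about equality.

Finally, suppose that equality holds at $h$ and that $\lambda$ is optimal at $h'\ne h$. Then $\Theta$ has slope $\tau(\lambda)$ between $h$ and $h'$. A label optimal immediately on that side of $h$ has the required property. □

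**Lemma 4.2.** *There is a $K_1$, depending only on the scene, with the following property. If $K\ge K_1$ and the labels $\lambda,\mu$ of object $i$ are never optimal at the same $h$, then $p_i(\lambda)p_i(\mu)$ decays exponentially along every strictly ambiguous orbit.*

**Proof:** The function $\max_\nu\ell_\nu-\frac12(\ell_\lambda+\ell_\mu)$ is convex, piecewise linear and positive. It therefore attains a minimum $\gamma>0$ at some $h_0$. The slope $\frac12(\rho(\lambda)+\rho(\mu))$ is a convex combination, with weights $v(\nu)$, of the slopes of the lines optimal at $h_0$. It follows that

$$\sum_\nu v(\nu)q_i(\nu)-\tfrac12\big(q_i(\lambda)+q_i(\mu)\big)=\gamma\quad\text{on }\mathbb K .$$

Now $\log(K+q_i(\nu))=\log K+q_i(\nu)/K+O(K^{-2})$ uniformly on $\mathbb K$. For large $K$, the quantity

$$\tfrac12\log\big(p_i(\lambda)p_i(\mu)\big)-\sum_\nu v(\nu)\log p_i(\nu)$$

thus decreases by at least $\gamma/(2K)$ at every step. Since $-\log p_i(\nu)\ge0$, the claim follows. □

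The proof below uses the Łojasiewicz gradient inequality in the manner of [22]. We need it in the following form. If $f$ is real analytic on a compact analytic Riemannian manifold and $f^*\in\mathbb R$, there are $\omega\in[\frac12,1)$ and $C$ such that $|f-f^*|^\omega\le C\|\nabla f\|$ wherever $|f-f^*|$ is sufficiently small.

**Proof of Theorem 3.1(I):** In both cases we use a polynomial

$$\Phi(p)=\Psi(s_1,\dots,s_n)+\sum_i\psi_i\cdot p_i,\qquad s_i=\sum_\lambda p_i(\lambda)\tau_i(\lambda), \tag{2}$$

and write $g_i(\lambda)=\partial\Phi/\partial p_i(\lambda)$. For $x=(\lambda,\mu)$ put $\pi_{ix}=p_i(\lambda)p_i(\mu)$. Fix a strictly ambiguous orbit, with $K\ge K_1$ in the aggregative case.

*Step 1: choice of $\Phi$.* We arrange that each pair $(i,x)$ is either *negligible*, meaning that $\pi_{ix}$ decays exponentially, or *regular*, meaning that for some constant $w_{ix}$

$$g_i[x]=w_{ix}q_i[x]\ \text{ along the orbit},\qquad 0\le w_{ix}\le W,\qquad |\tau_i[x]|^2\le Ww_{ix}. \tag{3}$$

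The number $W$ will not depend on the orbit.

Suppose $\Gamma$ is potential. On each edge we have $r_{ij}(\lambda,\mu)-r_{ji}(\mu,\lambda)=d(\mu)-d'(\lambda)$ for some functions $d,d'$. Put $S_{ij}(\lambda,\mu)=r_{ij}(\lambda,\mu)-d(\mu)$. Let $\tau_i(\lambda)$ be the $\lambda$th unit vector, so that $s_i=p_i$, and take $\Psi=\sum_{\{i,j\}}p_i^TS_{ij}p_j$ and $\psi_i=\beta_i$. Then $g_i[x]=q_i[x]$ on all of $\mathbb K$. Every pair is regular, with $w_{ix}=1$ and $W=2$.

Suppose $\Gamma$ is aggregative. Twins have equal supports, so the ratios of their probabilities never change. Let $\tau_i(\lambda)$ be the $p_i^{(0)}$-weighted mean of $\sigma$ over the twins of $\lambda$. Then $\tau_i\cdot p_i=\sigma\cdot p_i$ along the orbit, and Lemma 4.1 applies to $\tau_i$. Take $\psi_i$ from that lemma and $\Psi$ from (1).

If the two labels of $x$ are never optimal together, the pair is negligible by Lemma 4.2. If both are optimal at a point $h_x$, then

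$$q_i[x]=\rho[x](h_i-h_x),\qquad g_i[x]=\tau_i[x](h_i-h_x).$$

When $\rho[x]\neq0$, take $w_{ix}=\tau_i[x]/\rho[x]$. When $\rho[x]=0$ the labels are twins, and we take $w_{ix}=0$. In either case $\tau_i[x]^2=w_{ix}\rho[x]\tau_i[x]$, so (3) holds with $W$ depending only on $\rho$ and $\sigma$.

*Step 2: growth.* Let $\delta=\mathcal T_Kp-p$. For any scalar or vector function $f$ on $\Lambda$,

$$\sum_\lambda\delta_i(\lambda)f(\lambda)=\frac1{Z_i}\sum_x\pi_{ix}\,q_i[x]\,f[x], \tag{4}$$

where each unordered pair of labels is counted once. Let $D_i=\sum\pi_{ix}w_{ix}q_i[x]^2$, summed over the regular pairs. Choose $\theta\in(0,1)$ such that every negligible $\pi_{ix}$ is $O(\theta^t)$. By (3), (4) and the Cauchy–Schwarz inequality,

$$g_i\cdot\delta_i=\frac{D_i}{Z_i}+O(\theta^t),\qquad |s_i^{(t+1)}-s_i^{(t)}|^2\le\frac{WD_i}{Z_i^2}+O(\theta^t).$$

Let $H$ bound the norm of the Hessian of $\Psi$ on the convex range of $s$. This bound is independent of the orbit. For $K\ge HW$, Taylor's formula gives

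$$\Phi(p^{(t+1)})-\Phi(p^{(t)})\ge\sum_i\frac{D_i}{2Z_i}-O(\theta^t). \tag{5}$$

This fixes $K_0$. Constants may from now on depend on $K$ and on the orbit.

*Step 3: summability.* Write $\Phi_t=\Phi(p^{(t)})$, and let $V_t$ be the value of $\sum_{i,x}\pi_{ix}g_i[x]^2$ at time $t$. By (3), $V_t\le W\sum_iD_i+O(\theta^t)$. Hence (5) yields

$$\Phi_{t+1}-\Phi_t\ge cV_t-C\theta^t$$

for some $c,C>0$. As $\Phi$ is bounded, $\Phi_t$ tends to a limit $\Phi^*$. The numbers $E_t=\Phi^*-\Phi_t+(C+c)\theta^t/(1-\theta)$ tend to zero and satisfy $E_t-E_{t+1}\ge c(V_t+\theta^t)$. In particular they are positive.

The substitution $p_i(\lambda)=z_i(\lambda)^2$ turns $\Phi$ into an analytic function on a product of spheres, whose squared gradient at time $t$ is $4V_t$. Since $\omega\ge\frac12$, the Łojasiewicz inequality gives $E_t^\omega\le C'(V_t+\theta^t)^{1/2}$ for large $t$. By concavity,

$$E_t^{1-\omega}-E_{t+1}^{1-\omega}\ge(1-\omega)E_t^{-\omega}(E_t-E_{t+1})\ge c'\sqrt{V_t}$$

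with $c'>0$. Therefore $\sum_t\sqrt{V_t}<\infty$.

*Step 4: convergence.* For a regular pair with $w_{ix}>0$ we have $\pi_{ix}|q_i[x]|\le\sqrt{V_t}/w_{ix}$, which is summable. The same quantity is summable for negligible pairs. All remaining pairs have $\tau_i[x]=0$. By (4), every $s_i$ converges.

In the potential case this means that $p$ converges. In the aggregative case the $h_i$ converge, and with them all differences of supports. Lemma 2.1 shows in both cases that the orbit settles. If $\sigma$ is one-to-one, a regular pair with $w_{ix}=0$ consists of twins and has $q_i[x]=0$, so (4) shows that $p$ itself converges.

*Step 5: unambiguous labelings.* In the potential case, any vertex at which $\Phi$ is largest is consistent.

In the aggregative case, choose a representative of each class of twins and now let $\tau_i$ be the value of $\sigma$ at the representative. Define $\Phi$ by (2) and Lemma 4.1. Maximize it over the vertices that use only representatives which are optimal somewhere. Since $\Psi$ is affine in $s_i$, the label $\lambda$ of object $i$ at a maximizer satisfies $\psi_i(\lambda)+\tau_i(\lambda)h_i=\Theta_i(h_i)$. By Lemma 4.1 it can be replaced by a representative that is optimal at $h_i$ and has the same value of $\sigma$. These replacements change no $h_j$, so the resulting vertex is consistent. □

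For a potential model there are no negligible pairs, and (5) holds on all of $\mathbb K$ without the error term. The $D_i$ all vanish only at fixed points. Hence $-\Phi$ is a strict Liapunov function, which proves the first half of Theorem 3.2.

The shift needed in the potential case is modest. Let $B$ be the largest value of $|r_{ij}[x,y]|$ and $\Delta$ the largest degree. We have $|\delta_i^TS_{ij}\delta_j|\le\frac B4\|\delta_i\|_1\|\delta_j\|_1$ and $\|\delta_i\|_1^2\le D_i/Z_i^2$. Thus (5) holds as soon as $K\ge B\Delta/4$, whatever the number of objects and the biases.

## 5. The Move Graph and its Properties

Call a move $x$ *sensitive* if $F[x,y]\ne0$ for some move $y$ and some matrix $F$ of the model. Call it *influential* if $F[y,x]\neq0$ for some $y$ and $F$. A move with both properties is *active*.

**Lemma 5.1.** *(a) If $f$ and $g$ are nonconstant functions on $\Lambda$, some move $z$ has $f[z]g[z]\ne0$.*

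*(b) Let $F,F'$ be matrices of the model such that $F[\cdot,y]$ and $F'[x,\cdot]$ are nonconstant. Then some active move $z$ has $F[z,y]>0$ and $F'[x,z]\ne0$. In particular, if $y$ is influential and $x$ is sensitive, a path of length two leads from $y$ to $x$ or to $\bar x$.*

**Proof:** Choose $\lambda,\mu$ with $f(\lambda)\ne f(\mu)$. If $g(\lambda)\neq g(\mu)$ we are done. Otherwise choose $\nu$ at which $g$ takes another value. Then $f(\nu)$ differs from $f(\lambda)$ or from $f(\mu)$, which proves (a). For (b), apply (a) to the two given functions and reverse $z$ if necessary. □

**Theorem 5.2.** *Every scene over an unfrustrated model has an unambiguous consistent labeling.*

**Proof:** At first, let each object compute its supports as though all other objects carried label 1, and give it a label of maximal support. Then process the ordered pairs $(i,j)$ one at a time, allowing $i$ from then on to see the true label of $j$. It suffices to show that consistency can be restored after each such step.

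Immediately after the step, only $i$ can have a label that is not maximal. If it does, let it make a move $x_0$ to a maximal label. The incentive for $x_0$ has just increased, so $x_0$ is sensitive. Thereafter, as long as some object has a label that is not maximal, let one such object move to a maximal label.

Consider any move $x$ after the first. Its incentive is positive when it is made. It was nonpositive just after the same object's previous move or, if there was none, just before $x_0$. Some intervening move $y$ has therefore raised it, so $y$ is influential and $y\to x$. By induction, every move made is reachable from $x_0$ in the move graph. Moreover, if the process never stops, it contains infinitely many influential moves.

In that case some object makes the same influential move $y$ twice. Its moves $y=y_1,y_2,\dots,y_k$, up to but excluding the repetition, form a closed walk in $\Lambda$. By Lemma 5.1 there are $F$ and $z$ with $F[z,y_1]>0$ and with an arc from $z$ to $x_0$ or $\bar x_0$. Since $\sum_lF[z,y_l]=0$, we have $F[\bar z,y_l]>0$ for some $l$. Thus both $z$ and $\bar z$ are reachable from $x_0$, and one of them has an arc to $\bar x_0$. This makes the model frustrated, a contradiction. □

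We now identify the obstructions present in every model outside type I. Call $\Gamma$ *antagonistic* if $F[x,y]\,G[y,x]<0$ for some relation and some moves. An antagonistic model is frustrated: reversing $x$ if necessary, we have $y\to x\to\bar y$.

A *circuit* of length $L\ge1$ consists of moves $x_0,\dots,x_L$, with $x_L\in\{x_0,\bar x_0\}$, and relations $(F_k,G_k)\in\Gamma$ such that

$$a_k:=F_k[x_k,x_{k-1}]>0,\qquad k=1,\dots,L.$$

Put $b_k=G_k[x_{k-1},x_k]$. The circuit is *twisted* if $x_L=\bar x_0$, and *amplifying* if $\prod a_k>\prod|b_k|$. All moves of a circuit are active. Replacing every move by its reverse leaves the $a_k$ and $b_k$ unchanged, so paths can be concatenated whenever their endpoints agree up to reversal.

**Theorem 5.3.** *A model that is not antagonistic and has no amplifying circuit is potential or aggregative.*

**Proof:** If all double differences vanish, the model is potential. Otherwise active moves exist, by Lemma 5.1.

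Let $x,y$ be active, with $F[x,y]>0$. By Lemma 5.1 this arc lies on a circuit. The circuit is not amplifying, so $G[y,x]\neq0$, and the absence of antagonism gives $G[y,x]>0$. Every circuit can therefore be traversed backwards, which exchanges the $a_k$ and the $b_k$. Neither direction is amplifying, so $\prod a_k=\prod b_k$ on every circuit.

Fix an active move. For each active $x$, let $w_x$ be the product of the ratios $b_k/a_k$ along a path from the fixed move to $x$ or $\bar x$. Any two such paths can be closed by the same return path, so $w_x$ is well defined. We obtain weights $w_x=w_{\bar x}>0$ with

$$w_xF[x,y]=w_yG[y,x]\qquad\text{for all }(F,G)\in\Gamma\text{ and all active }x,y. \tag{6}$$

Associate with each label two vectors, whose coordinates are indexed by a relation $(F,G)$ and an active move $y$:

$$P(\lambda)=\big(F[\lambda,y]/w_y\big),\qquad Q(\lambda)=\big(G[y,\lambda]\big).$$

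By Lemma 5.1(b), $P[x]\neq0$ exactly when $x$ is sensitive, and $Q[x]\ne0$ exactly when $x$ is influential. If $x$ is active, (6) says that $Q[x]=w_xP[x]$. Setting $Y=P+Q$, we conclude that for *every* move $x$ there is a $t_x\in[0,1]$ with

$$P[x]=t_xY[x],\qquad Q[x]=(1-t_x)Y[x]. \tag{7}$$

Geometrically, every segment of the configuration $P$ is parallel to the corresponding segment of $Y$. There are two cases.

*Case 1: the points $Y(\lambda)$ are not collinear.* Let $x_1,x_2,x_3$ go around a nondegenerate triangle. Up to a scalar, the only linear relation among the $Y[x_k]$ is $\sum Y[x_k]=0$. Since also $\sum t_{x_k}Y[x_k]=\sum P[x_k]=0$, the three numbers $t_{x_k}$ are equal.

Fix one such triangle, with common value $t$. Every other point forms a nondegenerate triangle with one of its sides, and that triangle has the same value $t$. Hence $P-tY$ is constant on $\Lambda$, and (7) holds with $t_x=t$ for all $x$. Since an active move exists, $0<t<1$. It follows that a move is sensitive if and only if it is influential, and that $w_x=(1-t)/t$ is constant. Now (6) gives $F[x,y]=G[y,x]$ for active moves, and both sides vanish for all other moves. The model is potential.

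*Case 2: the points $Y(\lambda)$ lie on a line*, with direction $E\neq0$. By (7), $P[x]=\rho[x]E$ and $Q[x]=\sigma[x]E$ for real functions $\rho,\sigma$ satisfying $\rho[x]\sigma[x]\ge0$. Fix an active move $z$, so that $\rho[z]\sigma[z]>0$. For a matrix $F$ of the model put $\kappa_F=F[z,z]/(\rho[z]\sigma[z])$. If $y$ is active, the coordinates of $P$ and then those of $Q$ give

$$F[x,y]=\frac{\rho[x]}{\rho[z]}F[z,y]=\frac{\rho[x]}{\rho[z]}\,\frac{\sigma[y]}{\sigma[z]}F[z,z]=\kappa_F\,\rho[x]\sigma[y].$$

To extend this identity to all $y$, fix $x$ and let $f=F[x,\cdot]-\kappa_F\rho[x]\sigma$. We have $f[y]=0$ if $y$ is active, and also if $y$ is not influential. If $f$ were nonconstant, Lemma 5.1(a) would give a move $y$ with $f[y]\rho[y]\ne0$. This move would be both influential and sensitive, which is impossible. Hence $f$ is constant.

Finally, (6) with $x=y=z$ gives $\kappa_F=\kappa_G$ for every relation $(F,G)$. The model is aggregative. □

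**Lemma 5.4.** *If $\Gamma$ has an amplifying circuit, it has one of odd length at least three. If $\Gamma$ is also frustrated, this circuit can be taken to be twisted.*

**Proof:** Let $C$ be an amplifying circuit through a move $x$. Its first arc, followed by a return path from Lemma 5.1, is a circuit $C_1$ of length three through $x$. If $\Gamma$ is unfrustrated, put $C'=C_1$.

If $\Gamma$ is frustrated, some twisted circuit exists. By Lemma 5.1 we can travel from $x$ to that circuit and back, either going around it or not. One of these two choices is a twisted circuit $C_2$ through $x$. Lengths and twists add modulo two under concatenation, so one of $C_1$, $C_2$ and $C_1C_2$ is both odd and twisted. Call it $C'$.

Appending a large even number of copies of $C$ to $C'$ preserves parity and twist, and makes the circuit amplifying. □

## 6. Nonlinear Relaxation in the Remaining Models

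We now turn circuits into scenes. An eigenvalue is called *unstable* if its modulus exceeds one. Eigenvalues are counted with multiplicity.

**Proposition 6.1.** *If $\Gamma$ is of type III, some scene has a single consistent labeling $p^*$. This labeling is not unambiguous, and the Jacobian of $\mathcal T_K$ at $p^*$ has an unstable eigenvalue.*

*If $\Gamma$ is of type II, some scene has exactly three consistent labelings. Two of them, $e^+$ and $e^-$, are strictly consistent. At the third, $p^*$, the Jacobian has at least three unstable eigenvalues.*

*These statements hold for all $K\ge0$, and persist under small perturbations of the biases.*

**Proof:** Suppose first that $\Gamma$ is not antagonistic. By Theorem 5.3 and Lemma 5.4 it has an amplifying circuit of odd length $L\ge3$, which is twisted exactly when $\Gamma$ is of type III. We claim that there are odd positive integers $n_k$, indexed modulo $L$, with

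$$n_{k-1}a_k>n_{k+1}|b_{k+1}|. \tag{8}$$

Since the circuit is amplifying, we can choose numbers $t_k>|b_{k+1}|/a_k$ with product one. As $L$ is odd, steps of two run through all residues, so the equations $n_{k-1}=t_kn_{k+1}$ have a positive real solution. Scaling it up and rounding to odd integers proves the claim. For type II we now traverse the circuit twice, repeating the $n_k$, so that $L$ becomes even and at least six.

Arrange $L$ layers in a ring, with $n_k$ objects in layer $k$. Join every object $i$ of layer $k$ to every object $j$ of layer $k-1$, with $(r_{ij},r_{ji})=(F_k,G_k)$. In layer $k$, give the two labels of $x_k=(\lambda,\lambda')$ biases so large that their supports exceed those of all other labels throughout $\mathbb K$. Consistent labelings then use only these two labels.

For a labeling of this kind, put $u_i=p_i(\lambda')-\frac12$ and let $U_k$ be the sum of the $u_i$ over layer $k$. The incentive of an object $i$ in that layer is

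$$q_i[x_k]=(NU)_k+\varepsilon_i,\qquad (NU)_k=a_kU_{k-1}+b_{k+1}U_{k+1}.$$

Here $U_0=\pm U_L$ and $U_{L+1}=\pm U_1$, with the minus signs in the twisted case. The constants $\varepsilon_i$ can be prescribed through the biases. We take them small, and distinct within each layer. All these conditions on the biases are open. The matrix $N$ is invertible: if $U\ne0$ and $k$ maximizes $|U_{k-1}|/n_{k-1}$, then $(NU)_k\neq0$ by (8).

Let $p$ be consistent. Call layer $k$ *unanimous* if $|U_k|=n_k/2$. If layer $k-1$ is unanimous, (8) shows that all incentives in layer $k$ have the sign of $U_{k-1}$. Layer $k$ is then unanimous with the same sign. Going around the ring gives a contradiction in the twisted case. In the untwisted case it gives one of two strictly consistent labelings $e^\pm$.

If no layer is unanimous, each layer contains an object with nonnegative incentive and an object with nonpositive incentive. Hence $|(NU)_k|\le\max_i|\varepsilon_i|$ for all $k$, and so $|U_k|<\frac12$ if the $\varepsilon_i$ are small enough. Since $n_k$ is odd, layer $k$ contains an object $i_k$ with $|u_{i_k}|<\frac12$. Its incentive is zero. The other objects of the layer have $u_i=\frac12$ or $-\frac12$ according as $\varepsilon_i$ is larger or smaller than $\varepsilon_{i_k}$. The bound on $U_k$ forces $\varepsilon_{i_k}$ to be the median of the layer. Thus $U_k=u_{i_k}$, and the equations $(NU)_k=-\varepsilon_{i_k}$ determine a unique labeling $p^*$, which is indeed consistent.

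The face of $\mathbb K$ on which only the $u_{i_k}$ vary is invariant. On it, $\mathcal T_K$ acts by

$$U_k\mapsto U_k+\big(\tfrac14-U_k^2\big)\,\frac{(NU)_k+\varepsilon_{i_k}}{Z_{i_k}}.$$

Its Jacobian at $p^*$ is $I+AN$, with $A$ a positive diagonal matrix. The eigenvalues of this matrix are among those of the full Jacobian. The matrix $AN$ is invertible and has trace zero. It therefore has an eigenvalue $\zeta\neq0$ with $\operatorname{Re}\zeta\ge0$, and then $|1+\zeta|>1$. When $L$ is even, conjugation by $\operatorname{diag}((-1)^k)$ sends $AN$ to $-AN$, so at least $L/2\ge3$ eigenvalues are of this kind.

It remains to treat an antagonistic model, which is necessarily of type III here. Take two objects joined by the offending relation, and confine them to the labels of $x$ and $y$ respectively. Their incentives are $au_2+\varepsilon_1$ and $bu_1+\varepsilon_2$, with $ab<0$. For small $\varepsilon_i$, neither object can be unambiguous in a consistent labeling, since the forced response of the other would make it switch. Both incentives thus vanish, which determines $p^*$. The preceding eigenvalue argument applies with $N=\begin{pmatrix}0&a\\ b&0\end{pmatrix}$. □

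We shall use the center-stable manifold theorem [23, Theorem III.7], in the way familiar from saddle avoidance [24]. If a smooth local diffeomorphism has a fixed point with $r$ unstable eigenvalues, then all points whose forward orbits stay in a sufficiently small neighborhood of it lie on a $C^1$ disc of codimension $r$.

**Proof of Theorem 3.1(II) and (III):** The existence statement in (II) is Theorem 5.2. Take the scene of Proposition 6.1, and let $d=\dim\mathbb K$. Add one large constant to all biases, so that for every $K\ge0$ the Jacobian of $\mathcal T_K$ is within $\frac12$ of the identity on $\mathbb K$. Then $\|\mathcal T_Kp-\mathcal T_Kp'\|\ge\frac12\|p-p'\|$, so taking preimages does not increase Hausdorff dimension. The map also extends smoothly to a neighborhood of $\mathbb K$ in its affine hull.

The consistent labelings are finitely many fixed points. Along an orbit that settles, the steps therefore tend to zero, and the orbit converges to one of them. Let $\mathcal W$ be the set of points whose orbits converge to $p^*$. It is contained in the union of the iterated preimages of a center-stable disc. Hence $\dim\mathcal W\le d-1$ for type III, which proves (III), and $\dim\mathcal W\le d-3$ for type II.

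For type II, the basins of $e^+$ and $e^-$ are disjoint, nonempty and relatively open. Choose a strictly ambiguous point in each, and consider the small translates of the segment joining them in directions orthogonal to it. By connectedness, each translate contains a point in neither basin. These points project onto a ball of dimension $d-1$, so they form a set of Hausdorff dimension at least $d-1$. This remains true after removing $\mathcal W$, and none of the remaining orbits settles. □

We come to the converse of the Liapunov property. An *improvement* is a passage between two vertices of $\mathbb K$ in which one object makes a move with positive incentive.

**Proposition 6.2.** *If $\Gamma$ is not potential, some scene has a cycle of improvements.*

**Proof:** For type III, take a scene without an unambiguous consistent labeling. Every vertex admits an improvement, so there is a cycle.

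For type II, take the ring of Proposition 6.1. An object strictly prefers to agree with the preceding layer whenever that layer is unanimous. Start with $u_i=\frac12$ in layer 1 and $u_i=-\frac12$ elsewhere. Moving one object at a time, raise layer 2, lower layer 1, raise layer 3, lower layer 2, and so on around the ring.

Now let $\Gamma$ be aggregative but not potential. Some relation has $\kappa\ne0$, and we use it on all edges. The points $(\rho(\lambda),\sigma(\lambda))$ are not collinear, so there are three labels for which the moves $x_1=(\lambda_1,\lambda_2)$ and $x_2=(\lambda_2,\lambda_3)$ satisfy $\rho[x_1]\sigma[x_2]\ne\rho[x_2]\sigma[x_1]$. The product of these two numbers is nonnegative, so their absolute values differ. Exchanging $\lambda_1$ and $\lambda_3$ if necessary, we have

$$|\rho[x_1]\sigma[x_2]|>|\rho[x_2]\sigma[x_1]|. \tag{9}$$

Put $x_3=(\lambda_3,\lambda_1)$. By Lemma 5.1(a), choose $z$ with $\rho[z]\sigma[z]>0$.

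We prescribe a periodic schedule for four classes of objects. Class A makes the moves $x_1,x_2,x_3$ at times 2, 5 and 7. Each of the classes B, C and D makes a move $y\in\{z,\bar z\}$, chosen separately for each class, at the start of an interval, and undoes it at the end. The interval is $(1,4)$ for B and $(3,6)$ for C. For D it is either $(0.5,3.5)$ or $(2.5,4.5)$. Edges will join A to B, A to C, C to D, and D to B.

The *income* of an object from an edge is the total contribution of that edge to the incentives of its moves over one period. Terms depending on only one of the two labels contribute nothing to it. Suppose an object makes the moves $y,\bar y$, and a neighbor makes exactly one move $x$ between them. Then the neighbor's income from their edge is $\kappa\rho[x]\sigma[y]$, and the object's own income is $-\kappa\rho[y]\sigma[x]$. We can therefore make the following choices in turn.

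1. Choose the move of B so that on an AB edge A gains $|\kappa\rho[x_1]\sigma[z]|$, while B loses at most $|\kappa\rho[z]\sigma[x_1]|$.
2. Choose the move of C so that on an AC edge C gains $|\kappa\rho[z]\sigma[x_2]|$, while A loses at most $|\kappa\rho[x_2]\sigma[z]|$.
3. Both possible intervals of D contain only the first move of C. Choose the move of D so that on a CD edge D gains $|\kappa\rho[z]\sigma[z]|$, while C loses this amount.
4. The two possible intervals of D contain opposite moves of B. Choose the interval so that on a DB edge B gains $|\kappa\rho[z]\sigma[z]|$, while D loses this amount.

Take classes of the same large size, joined by regular bipartite graphs of degrees $d_{AB},d_{AC},d_{CD},d_{DB}$. Every object has positive total income provided that

$$d_{AB}|\rho[x_1]|>d_{AC}|\rho[x_2]|,\qquad d_{AC}|\sigma[x_2]|>d_{CD}|\sigma[z]|,$$

$$d_{CD}>d_{DB},\qquad d_{DB}|\sigma[z]|>d_{AB}|\sigma[x_1]|.$$

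By (9), this cyclic system has a solution in positive integers.

Each object runs through a cycle of distinct labels. Its biases can thus be chosen to distribute its total income equally among its moves, so that each move has positive incentive. Objects of one class are not adjacent and can move one at a time. The schedule is a cycle of improvements. □

**Proof of Theorem 3.2:** The first half was proved in Section 4. Let an improvement lead from $e$ to $e'$. The segment joining them is invariant, and on it $\mathcal T_K$ multiplies the odds of the new label by a constant greater than one. An interior point of the segment therefore tends to $e'$ in forward time and to $e$ in backward time. A strict Liapunov function must satisfy $\mathcal L(e)>\mathcal L(e')$, which is impossible around the cycle of Proposition 6.2. □

## 7. Higher-Order Compatibility Models

A relation of order $k\ge2$ is a $k$-tuple $(R_1,\dots,R_k)$ of nonnegative functions on $\Lambda^k$. A scene now attaches relations to tuples $(i_1,\dots,i_k)$ of distinct objects. Such a tuple adds to $q_{i_l}(\lambda)$ the expectation of $R_l$, with its $l$th argument equal to $\lambda$ and the others drawn independently from the current labeling. This is the form of the higher-order support in [3, Section 7].

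Fix the labels in all but two positions $l\neq l'$. Then $R_l$ and $R_{l'}$, each read with its own position as the row, form a relation of order two. Let $\Gamma_2$ be the set of all relations obtained in this way from a model $\Gamma$.

**Theorem 7.1.** *Theorems 3.1 and 3.2 hold for models with relations of arbitrary orders, where the type of $\Gamma$, and the properties of being potential or aggregative, are those of $\Gamma_2$.*

**Proof:** Consider first the scenes over $\Gamma_2$ built in Section 6. Replace each edge by the relation from which it came, filling the other positions with new objects. Give each new object a bias that makes its intended label strictly best throughout $\mathbb K$. Consistent and strictly consistent labelings then correspond to those of the original scene. The face on which the new objects carry their intended labels is invariant and reproduces the original dynamics, so unstable eigenvalues and cycles of improvements are retained. The proofs of the negative statements used nothing else about these scenes.

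In the proof of Theorem 5.2, a change in one label now alters an incentive by a sum of terms $F[x,y]$, with $F$ a matrix of $\Gamma_2$. If the incentive increases, one of these terms is positive. The proof is otherwise unchanged.

If $\Gamma_2$ is potential, each relation satisfies the four-cycle criterion of [7, Corollary 2.9]. There is thus a function $S$ on $\Lambda^k$ such that $R_l-S$ does not depend on the $l$th argument, for every $l$. Section 4 applies with $\Psi$ equal to the sum of the multilinear extensions of these functions.

Finally, let $\Gamma_2$ be aggregative and not potential, and fix $z$ with $\rho[z]\sigma[z]>0$. Given a relation, write $R_l[x]$ for the difference in the $l$th argument, and put $H_l=R_l[z]/\rho[z]$. A move $y$ in position $l'\neq l$ changes $R_l[x]$ by $\kappa_{ll'}\rho[x]\sigma[y]$, where $\kappa_{ll'}=\kappa_{l'l}$ depends only on the remaining arguments. It changes $H_l$ by $\kappa_{ll'}\sigma[y]$. Consequently $R_l[x]-\rho[x]H_l$ is constant.

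Moreover, $H_l$ is affine in each $\sigma(\lambda_{l'})$ separately, so it is a multiaffine polynomial in these quantities. The identities $\partial_{l'}H_l=\kappa_{ll'}=\partial_lH_{l'}$ hold on a grid with at least two values in each coordinate, and hence everywhere. Thus $(H_l)$ is the gradient of a multiaffine polynomial. Summing these polynomials over the tuples of a scene gives a $\Psi$ for which (1) holds. This is all that Section 4 requires. □

## 8. Summary and Discussion

Pelillo's analysis showed that the local properties of nonlinear relaxation survive the loss of symmetry. We have determined when the global ones survive on every scene, up to a shift of the supports. A Liapunov function requires a potential. The approach to consistency holds in one further class, the aggregative models. There the algorithm first suppresses the pairs of labels on which supports and gradient disagree, and then behaves as an ascent method. Unambiguous consistent labelings are guaranteed in exactly one class more, the unfrustrated models.

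For the designer, the classification gives a finite test on the coefficients. It also shows that near symmetry offers no guarantee. With three labels, an arbitrarily small imbalance in the usual smoothing coefficients produces a model of type III. Compatibilities that are estimated or learned should therefore be constrained to type I if a guarantee on all scenes is wanted.

Several questions remain. The convergence statement for type I is proved for sufficiently large shifts only, and we have not classified the models that converge with no shift. For type II, we do not know whether the orbits that fail to settle can fill a set of positive measure. Our negative results use freely chosen graphs and biases, so a restricted family of scenes, such as image grids without biases, may admit further convergent models.
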